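# Efficient estimation under informative covariate censoring when no density is known

Claude

*Autonomous unpublished manuscript*

**Abstract.** Studies of neurodegenerative disease relate clinical scores to time of diagnosis. That covariate is right-censored for most participants, often informatively. The SPIRE estimator of Zhang, Ma, Marder and Garcia (2025) tolerates wrong models for the times of diagnosis and study exit. Its consistency theorem still requires the correct outcome density, and its efficiency theorem also requires the correct density of diagnosis time given exit time. We remove both requirements for regression with additive errors and one or several outcomes. The proposed estimator, FIRE, uses no working density. It is root-$n$ consistent and asymptotically normal with the error, diagnosis and exit distributions all unknown. When the error characteristic function has no zeros, it attains the exact local asymptotic minimax bound for scalar regressions, for outcomes driven by a common progression score, and for full-rank polynomial trajectories. With one outcome, it matches a SPIRE whose densities are all correctly specified. With several outcomes, it can exceed the precision of the best complete case estimator by an arbitrarily large factor.

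## 1 Introduction

A trial in Huntington disease can detect a slowing of decline only during a period when decline is measurable. To locate that period, investigators regress motor, cognitive and functional scores $Y$ on time of diagnosis $X$ and baseline covariates $Z$. Most participants leave the study at a time $C$ before diagnosis. Their reasons for leaving may be tied to how close diagnosis is, so $X$ and $C$ can be dependent given $Z$. This is *informative covariate censoring*.

The estimators studied by Vazquez et al. (2024) for this setting either discard the censored participants or need a correct model of the dependence. Lee et al. (2024) and Han et al. (2026) obtain efficiency with nonparametric nuisance estimates, but they assume $X\perp C\mid Z$ and $X\perp C\mid Y,Z$, respectively, together with a parametric outcome density. Zhang et al. (2025) allow arbitrary dependence between $X$ and $C$. Their Theorems 1 and 2 state that SPIRE is consistent and asymptotically normal under any working model for $f_{C,X|Z}$, and efficient when that model is correct.

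Two requirements remain. The first is the correct working model needed for efficiency. The second is a correct outcome density, which SPIRE uses to eliminate the unobserved $X$. The related constructions of Tsiatis and Ma (2004), Bonhomme (2012) and Bonhomme et al. (2026) also start from a specified likelihood. Section 3.2 shows that a wrong outcome density can bias SPIRE's estimating equation even when the mean trajectory is right.

We develop the **F**ourier **I**nformative **R**ight-censored covariate **E**stimator (FIRE), which needs only the mean trajectory. Complete cases reveal the error distribution. Removing that error from the outcomes leaves a distribution concentrated on the trajectory, and this fact supplies estimating equations. Our main theorem shows that these equations contain all the information available, in the local minimax sense.

Several ingredients are established:

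- Correcting an estimating function for additive error goes back to Stefanski (1989).
- Diggle and Hall (1993) and Neumann (1997) deconvolve with an estimated error distribution, and Schennach (2004) obtains root-$n$ estimators by Fourier methods.
- The moments are combined by the generalized method of moments (Hansen 1982), with a growing number of moments (Newey 1988) and a ridge (Carrasco and Florens 2000).
- Efficient use of the complete cases alone follows from adaptive regression (Stone 1975; Bickel 1982; see also Koul et al. 2012).

The new contribution is to determine how much the censored participants add when all three densities are unknown, and to recover that amount. The lower bound rests on a least favorable perturbation of the error density, constructed in Proposition 3.

## 2 A class of estimating functions that need no density

### 2.1 Model and notation

Let $Y\in\mathbb R^d$ and $\beta\in\mathbb R^p$. We assume

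$$Y=m(X,Z;\beta)+\epsilon,\qquad \epsilon\perp(X,C,Z).\tag{1}$$

The function $m$ is known. The error has an unknown density $f$, which absorbs the intercepts, and its coordinates may be dependent. Model (1) implies the assumption $C\perp Y\mid X,Z$ of Zhang et al. (2025). It contains the regressions in their simulations and data analysis.

Put $W=\min(X,C)$, $\Delta=1\{X\le C\}$ and $V=(W,\Delta,Z)$. We observe $n$ independent copies of $O=(Y,V)$. The law $G$ of $(X,V)$ is unknown, and no smoothness is imposed on it.

Write $\beta_0$ for the true value, $\pi=\Pr(\Delta=1)$ and $M=m(X,Z;\beta_0)$. Let $\dot m$ be the $d\times p$ derivative of $m$ at $\beta_0$, and let $\dot m_c=\dot m-E(\dot m\mid\Delta=1)$. The density of $Y$ given $V=v$ is $g_v$. We use the Fourier transform $\mathcal Fq(\omega)=\int e^{i\omega^Ty}q(y)\,dy$ and put $\varphi=\mathcal Ff$.

With $\sigma=-\nabla f/f$, the score for $\beta$ is $S_\beta=E\{\dot m^T\sigma(\epsilon)\mid O\}$. The nuisance tangent space $\Lambda$ is the closure of the functions $E\{a_1(\epsilon)+a_2(X,V)\mid O\}$, where $a_1$ and $a_2$ have mean zero and finite variance. Within the mean-zero square-integrable functions of $O$,

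$$\Lambda^\perp=\{b:\ E(b\mid X,V)=0,\ E(b\mid\epsilon)=0\}.$$

The first restriction is the one that SPIRE imposes. The second arises because $f$ is unknown. We write $\mathcal I_{\rm eff}(f,G)$ for the variance of the projection of $S_\beta$ on $\Lambda^\perp$.

### 2.2 Constructing the estimating functions

Although $M$ is unobserved for a censored participant, it lies on a known curve. Let $Q_1(y,v;\beta),\dots,Q_L(y,v;\beta)$ be real polynomials in $y$, of bounded degree, such that

$$Q_l\{m(x,z;\beta),v;\beta\}=0\quad\text{for all }\beta\text{ and all }x\text{ compatible with }v.\tag{2}$$

For a complete case, we take the coordinates of $y-m(w,z;\beta)$. For a censored case, the choice depends on the trajectory. Unused $Q_l$ are set to zero.

1. **One outcome.** For $d=1$ and any $m$, take $Q=0$.
2. **A common progression score.** Let $m=\gamma_0(z;\beta)+\gamma(z;\beta)\,t(x,z;\beta)$, with $t$ scalar and $\gamma\ne0$. Take $Q=(|\gamma|^2\,\mathrm{Id}-\gamma\gamma^T)(y-\gamma_0)$. This includes multivariate linear regression.
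3. **Full-rank polynomial trajectories.** Let $m=\gamma_0+\gamma_1x+\dots+\gamma_qx^q$, where $\Gamma=(\gamma_1,\dots,\gamma_q)$ has full column rank. Put $t(y)=(\Gamma^T\Gamma)^{-1}\Gamma^T(y-\gamma_0)$. Take the coordinates of $y-\gamma_0-\Gamma t(y)$, together with $t_j(y)-t_1(y)^j$ for $2\le j\le q$.
4. **An exponential trajectory.** For $m=(x,e^{\beta x})^T$ with $\beta_0\neq0$, take $Q=0$.

We impose the following regularity conditions.

- **(C1)** Near $\beta_0$, the function $m$ and the coefficients of $Q$ are twice continuously differentiable in $\beta$. These derivatives and the coefficients themselves are bounded by a function $F(x,v)\ge1$ with $EF^4<\infty$.
- **(C2)** The density $f$ has finite Fisher information, meaning that $\sqrt f$ has a square-integrable weak gradient. Also, $E|\epsilon|^\alpha<\infty$ for some $\alpha\in(0,1)$.
- **(C3)** We have $\pi>0$, and $E(\Delta\,\dot m_c^T\dot m_c)$ is nonsingular.

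Fix a smooth, even probability density $\chi$ supported in the unit ball of $\mathbb R^d$. Put $\chi_s=s^{-d}\chi(\cdot/s)$ and $\theta_s=\mathcal F\chi_s$. Then $|\theta_s|\le1$, and $\theta_s\to1$ pointwise as $s\to0$.

Let $k_1,k_2,\dots$ enumerate the real and imaginary parts of

$$1\{v\in A\}\,Q_l(y,v;\beta)\,e^{i\omega_0^Ty}\,\theta_s(y).\tag{3}$$

Here $l\le L$, the vector $\omega_0$ and the number $s\in(0,1]$ are rational, and $A$ ranges over a countable algebra that generates the Borel sets and contains $\{\delta=1\}$.

Integration by parts writes (3) as $\int e^{i\omega^Ty}1\{v\in A\}\{Q_l(i\partial,v;\beta)\chi_s\}(\omega-\omega_0)\,d\omega$. Consequently

$$k_j(y,v;\beta)=\int e^{i\omega^Ty}\kappa_j(\omega,v;\beta)\,d\omega$$

for a known function $\kappa_j$. It is supported on $K_j$, the union of the closed balls of radius $s$ about $\pm\omega_0$.

Call $j$ *admissible* if $\varphi$ has no zero on $K_j$. For admissible $j$, define

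$$b_j(y,v)=\int\frac{e^{i\omega^Ty}\kappa_j(\omega,v;\beta_0)}{\varphi(\omega)}\,d\omega,\qquad \bar b_j(e)=E\,b_j(M+e,V),$$

$$\psi_j(O)=b_j(Y,V)-\frac{\Delta}{\pi}\,\bar b_j(\epsilon).$$

The second term of $\psi_j$ accounts for estimating $\varphi$ from the complete cases. Let $\mathcal K$ be the closed linear span of the $\psi_j$. Let $S_*$ be the projection of $S_\beta$ on $\mathcal K$, and put

$$\mathcal I=E(S_*S_*^T).$$

The next two propositions describe this class (proofs in Sections S.1 and S.2).

**Proposition 1.** *Under (C1)–(C3), $\mathcal K\subset\Lambda^\perp$, the matrix $\mathcal I$ is nonsingular, and*

$$E(\psi_jS_\beta^T)=E\{\nabla_yk_j(M,V;\beta_0)^T\dot m_c\}.\tag{4}$$

**Proposition 2.** *Suppose also that $\varphi$ has no zeros. Every mean-zero, square-integrable $\xi(O)$ orthogonal to $\mathcal K$ can be written as*

$$\xi=E\{a(\epsilon)\mid O\}+\xi_0,$$

*where $a$ has mean zero and finite variance, and $\xi_0$ has the following property. For almost every $v$, the function $u_v=\mathcal F\{\xi_0(\cdot,v)g_v\}/\varphi$ solves, in the sense of distributions,*

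$$Q_l(-i\partial,v;\beta_0)\,u_v=0,\qquad l=1,\dots,L.\tag{5}$$

## 3 The robust and efficient estimator

### 3.1 Development and properties of FIRE

Let $\mathbb P_n$ denote the sample average. Put $\hat\pi=\mathbb P_n\Delta$ and $e(\beta)=Y-m(W,Z;\beta)$, and define

$$\hat\varphi(\omega;\beta)=\frac{\mathbb P_n\{\Delta e^{i\omega^Te(\beta)}\}}{\hat\pi},\qquad A_j(\omega;\beta)=\mathbb P_n\{e^{i\omega^TY}\kappa_j(\omega,V;\beta)\},$$

$$U_j(\beta)=\int_{K_j}\frac{A_j(\omega;\beta)}{\hat\varphi(\omega;\beta)}\,d\omega.$$

FIRE is one weighted update based on the equations $U_j(\beta)=0$.

> **Algorithm 1 (FIRE).** Start from an estimator $\tilde\beta$, and evaluate every quantity below at $\tilde\beta$.
>
> 1. Retain the indices $j\le\log n$ whose parameters in (3) satisfy $|\omega_0|+1/s\le\log n$.
> 2. Give index $j$ the weight $\hat\lambda_j=\min\{1,(\log n\cdot\inf_{K_j}|\hat\varphi|-1)_+\}$. Terms with weight zero are set to zero.
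> 3. Compute
> $$\hat\psi_j(O)=\int_{K_j}\Big\{e^{i\omega^TY}\kappa_j(\omega,V)-\frac{\Delta}{\hat\pi}\frac{A_j(\omega)}{\hat\varphi(\omega)}e^{i\omega^Te(\tilde\beta)}\Big\}\frac{d\omega}{\hat\varphi(\omega)}.$$
> 4. Stack $\hat\lambda_jU_j$, $-\hat\lambda_j\,\partial U_j/\partial\beta^T$ and $\hat\lambda_j\hat\psi_j$ into $\hat U$, $\hat D$ and $\hat\psi$.
> 5. Put $\hat\Omega=\mathbb P_n\hat\psi\hat\psi^T+\mathrm{Id}/\log n$ and $\hat{\mathcal I}=\hat D^T\hat\Omega^{-1}\hat D$. Return
> $$\hat\beta=\tilde\beta+\hat{\mathcal I}^{-1}\hat D^T\hat\Omega^{-1}\hat U.$$
> If $\hat\pi=0$ or $\hat{\mathcal I}$ is singular, return $\tilde\beta$.

To state results that hold near the true law, let $\|q\|_\alpha=\int(1+|y|)^\alpha|q(y)|\,dy$. Let $\mathcal U_r$ be the set of triples $(\beta,f',G')$ in model (1) with

$$|\beta-\beta_0|\le r,\qquad \|f'-f\|_\alpha\le r,\qquad \int F^4\,d|G'-G|\le r.$$

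A *convergent sequence* is a sequence $(\beta_n,f_n,G_n)\in\mathcal U_{r_n}$ with $r_n\to0$, however slowly. The initial estimator must satisfy one condition.

- **(C4)** Along every convergent sequence, $\tilde\beta-\beta_n=O_P(n^{-1/3})$.

When $m$ is affine in $\beta$, Section S.7 gives a complete case estimator that satisfies (C4). The first theorem shows that FIRE is valid with no density specified (proof in Section S.3).

**Theorem 1 (Consistency and Asymptotic Normality).** *Under (C1)–(C4),*

$$\sqrt n(\hat\beta-\beta_0)=n^{-1/2}\sum_{i=1}^n\mathcal I^{-1}S_*(O_i)+o_P(1)\ \rightsquigarrow\ N(0,\mathcal I^{-1}),$$

*and $\hat{\mathcal I}\to\mathcal I$ in probability. Along every convergent sequence, $\sqrt n(\hat\beta-\beta_n)$ is tight, and each of its weak limit points is $N(0,\Sigma)$ for some $\Sigma\preceq\mathcal I^{-1}$.*

Efficiency needs two further conditions. Call an entire function on $\mathbb C^d$ *band-limited* if it is the Fourier–Laplace transform of a compactly supported distribution.

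- **(C5)** The characteristic function $\varphi$ has no real zeros.
- **(C6)** For almost every $v$, the polynomials $Q_l(\cdot,v;\beta_0)$ generate a radical ideal of $\mathbb C[y]$. Every band-limited function that vanishes at $M$ almost surely given $V=v$ also vanishes at all their common complex zeros.

Condition (C5) is standard in deconvolution. It holds, for example, for normal, Student, logistic and Laplace errors. Condition (C6) says that no equation of the trajectory has been left out. It holds in Examples 1–4 whenever $M$ has no atoms given a censored value of $V$ (Section S.7).

The lower bound comes from adding a small amount of independent noise to the error (proof in Section S.4).

**Proposition 3.** *Under (C1)–(C3), (C5) and (C6), for every $r>0$ there is a density $f'$ with finite Fisher information such that $\|f'-f\|_\alpha<r$ and*

$$\mathcal I_{\rm eff}(f',G)\preceq\mathcal I.$$

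Our main theorem follows (proof in Section S.5). It uses the fixed-neighborhood form of the local minimax criterion (Hájek 1972; Koshevnik and Levit 1976).

**Theorem 2 (Efficiency without a Working Model).** *Assume (C1)–(C6). Let $\ell\ge0$ be a bounded, continuous, symmetric loss with convex sublevel sets. For an estimator $T$, put*

$$R_{n,r}(T)=\sup_{(\beta,f',G')\in\mathcal U_r}E_{\beta,f',G'}\,\ell\{\sqrt n(T-\beta)\}.$$

*Then, with the infimum taken over all estimators,*

$$\lim_{r\to0}\liminf_{n\to\infty}\inf_TR_{n,r}(T)=\lim_{r\to0}\limsup_{n\to\infty}R_{n,r}(\hat\beta)=E\,\ell\{N(0,\mathcal I^{-1})\}.$$

The competing estimators may be designed with knowledge of the center $(\beta_0,f,G)$. FIRE attains their best risk without that knowledge. Theorem 2 places no restriction on the fixed dimension of $Z$, and it involves no rate condition for estimating $f_{X|C,Z}$.

### 3.2 Comparison with the complete case estimator and SPIRE

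The best complete case estimator has efficient score $S_{\rm cc}=\Delta\,\dot m_c^T\sigma(\epsilon)$ and information $\mathcal I_{\rm cc}=E(S_{\rm cc}S_{\rm cc}^T)$.

To compare with SPIRE, take any regular parametric error family that contains $f$ and has a free intercept. Let $\mathcal I_{\rm par}$ be the efficient information for $\beta$ in the resulting model, with $G$ unknown. Its inverse is the variance that Theorem 2 of Zhang et al. (2025) assigns to SPIRE when every density is correctly specified. The following comparison is proved in Section S.6.

**Theorem 3 (Comparison of Information).** *Under (C1)–(C3) and (C5):*

1. *$\mathcal I_{\rm cc}\preceq\mathcal I\preceq\mathcal I_{\rm eff}(f,G)\preceq\mathcal I_{\rm par}$. If $Q=0$ for censored cases, then $\mathcal I=\mathcal I_{\rm cc}$.*

*Suppose in addition that $M$ has no atoms given a censored value of $V$.*

2. *If $d=1$, all four matrices are equal.*
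3. *In Example 2 with normal errors, $\mathcal K=\Lambda^\perp$, and hence $\mathcal I=\mathcal I_{\rm eff}(f,G)$.*

Part 2 shows that, with one outcome, FIRE has the variance of a correctly specified SPIRE. It also shows that SPIRE has no first-order advantage there over complete case maximum likelihood.

With several outcomes, the censored participants matter. Consider

$$Y_1=X+\epsilon_1,\qquad Y_2=\beta X+\epsilon_2,\qquad \beta_0=0,$$

where the errors are independent standard normal and $X$ is continuous given a censored $V$. The function $b=Y_2\{E(X\mid V)-EX\}$ lies in $\Lambda^\perp$, and $E(bS_\beta)=Eb^2=\operatorname{var}\{E(X\mid V)\}$. Part 3 therefore gives

$$\mathcal I\ge\operatorname{var}\{E(X\mid V)\},\qquad \mathcal I_{\rm cc}=\pi\operatorname{var}(X\mid\Delta=1).$$

If $E(X\mid V)$ varies among censored participants and the laws given $\Delta$ are held fixed, the ratio $\mathcal I/\mathcal I_{\rm cc}$ grows like $1/\pi$.

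The same example shows how SPIRE depends on the outcome density. If independent standard normal errors are specified, its estimating function at $\beta=0$ is $Y_2E^*(X\mid Y_1,V)$, where the asterisk denotes the working model. Suppose the errors are in fact bivariate normal with unit variances and correlation $\varrho\ne0$. Gaussian integration by parts gives

$$E\{Y_2E^*(X\mid Y_1,V)\}=\varrho\,E\{\operatorname{var}^*(X\mid Y_1,V)\}\ne0.$$

The equation is thus biased even when $f_{C,X|Z}$ is correctly specified. Theorems 1 and 2 continue to apply to FIRE.

## 4 Discussion

Under informative covariate censoring, an additive regression can be fitted optimally without specifying the error, diagnosis or exit density. What the censored participants contribute depends on the shape of the mean trajectory. Linear and polynomial trajectories in several outcomes satisfy equations that survive deconvolution. A single outcome satisfies none, and neither does the exponential trajectory of Example 4. In these last two cases, Theorems 2 and 3 show that efficient complete case analysis is locally minimax.

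The results have three limits. First, they require additive errors independent of the covariates, so they do not cover every parametric outcome model allowed by Zhang et al. (2025). Second, with several outcomes, correct knowledge of the error family may still reduce the variance below $\mathcal I^{-1}$. Third, equality of $\mathcal I$ with the pointwise information $\mathcal I_{\rm eff}(f,G)$ is proved only in the cases of Theorem 3. Under the conditions of Theorem 2, any gap between them cannot be exploited uniformly near $f$.

The theory is asymptotic. We have not studied the finite-sample choice of frequencies or ridge.

## Supplementary Material

### S.1 Proof of Proposition 1

Fubini's theorem gives $E\,b_j(y+\epsilon,v)=k_j(y,v;\beta_0)$. By (2), $E(b_j\mid X,V)=0$ and $E\bar b_j(\epsilon)=0$. Hence $E(\psi_j\mid X,V)=0$. Also $E(\psi_j\mid\epsilon)=\bar b_j(\epsilon)-\bar b_j(\epsilon)=0$. Thus $\mathcal K\subset\Lambda^\perp$.

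The function $b_j$ and its gradient in $y$ are bounded by a multiple of $F$. Integration by parts gives

$$E(b_jS_\beta^T)=E\{\nabla_yk_j(M,V)^T\dot m\},$$

$$E\{\pi^{-1}\Delta\bar b_j(\epsilon)S_\beta^T\}=E\{\nabla_yk_j(M,V)\}^T\,E(\dot m\mid\Delta=1).$$

Subtracting proves (4).

Suppose $\mathcal Ih=0$. Then $E(\psi_jS_\beta^T)h=0$ for every admissible $j$. In (3), take $A\subset\{\delta=1\}$ and $\omega_0=0$. These indices are admissible for small $s$, because $\varphi(0)=1$. By (4),

$$E\{1_A(V)\,\theta_s(M)\,\dot m_ch\}=0.$$

Let $s\to0$ and vary $A$. On complete cases $\dot m_c$ is a function of $V$, so $\Delta\dot m_ch=0$ almost surely. Condition (C3) gives $h=0$. ∎

### S.2 Proof of Proposition 2

Set $a(e)=E(\xi\mid\Delta=1,\epsilon=e)-E(\xi\mid\Delta=1)$. Since $\epsilon\perp\Delta$ and $\pi>0$, the variable $a(\epsilon)$ has mean zero and finite variance. For every $j$,

$$E\{\xi\,\pi^{-1}\Delta\bar b_j(\epsilon)\}=E\{a(\epsilon)\bar b_j(\epsilon)\}=E\{a(\epsilon)b_j(Y,V)\}.$$

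Therefore $0=E(\xi\psi_j)=E(\xi_0b_j)$, where $\xi_0=\xi-E\{a(\epsilon)\mid O\}$.

The sets $A$ generate the Borel sets, and the other parameters in (3) are countable. So for almost every $v$, and all $l$, $\omega_0$ and $s$,

$$0=\int u_v(\omega)\{Q_l(i\partial)\chi_s\}(\omega-\omega_0)\,d\omega=\{Q_l(-i\partial)(u_v*\chi_s)\}(\omega_0).$$

By continuity this holds at every $\omega_0\in\mathbb R^d$. The function $u_v$ is continuous, so $u_v*\chi_s\to u_v$ locally uniformly. This gives (5). ∎

### S.3 Proof of Theorem 1

Work along a convergent sequence, and let a subscript $n$ mark population quantities under $(\beta_n,f_n,G_n)$. Write $\tilde O(a_n)$ for $O_P\{a_n(\log n)^c\}$ with some fixed $c$.

For each retained $j$, the function $\kappa_j$ and its first two $\beta$-derivatives are bounded by $F\bar\kappa_j(\omega)$, where $\int\bar\kappa_j\le(\log n)^c$. At most $\log n$ indices are retained. Summing the moment bounds below over $j$ therefore makes them uniform in $j$.

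**Step 1: denominators and weights.** Apply Hoeffding's inequality, conditionally on the $\Delta_i$, on a grid of mesh $n^{-1/\alpha}$ in $\{|\omega|\le\log n\}$. Between grid points, use

$$|e^{i\omega^Te}-e^{i\omega'^Te}|\le2|\omega-\omega'|^\alpha|e|^\alpha$$

and the uniformly bounded $\alpha$th moments. This gives

$$\sup_{|\omega|\le\log n}|\hat\varphi(\omega;\beta_n)-\varphi_n(\omega)|=\tilde O(n^{-1/2}).$$

By (C1), the first two $\beta$-derivatives of $\hat\varphi$ are $\tilde O(1)$, uniformly over these $\omega$ and over $\beta$ near $\beta_0$. By (C4), the same supremum is then $\tilde O(n^{-1/3})$ on the segment from $\beta_n$ to $\tilde\beta$.

Define $\lambda_{jn}$ like $\hat\lambda_j$, with $\varphi_n$ in place of $\hat\varphi$. Then $\hat\lambda_j-\lambda_{jn}=\tilde O(n^{-1/3})$. With probability tending to one, both weights vanish unless $\inf_{K_j}|\varphi_n|\ge1/(2\log n)$. We restrict attention to this deterministic set of indices. For them, $\inf_{K_j}|\hat\varphi|\ge1/(4\log n)$ along the whole segment, with probability tending to one.

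**Step 2: expansion of the moments.** At $\beta_n$, a variance bound for each $\omega$ gives

$$\int|A_j-E_nA_j|\,d\omega=\tilde O(n^{-1/2}).$$

The same bound holds for $\partial_\beta A_j$. It also holds for the estimation error of $\partial_\beta\hat\varphi$, integrated against $\bar\kappa_j$. Moreover,

$$E_nA_j=\varphi_n\,E_n(e^{i\omega^TM}\kappa_j),\qquad \int\frac{E_nA_j}{\varphi_n}\,d\omega=E_nk_j(M,V)=0.$$

Expanding $1/\hat\varphi$ about $1/\varphi_n$ yields

$$U_j(\beta_n)=\mathbb P_nb_{jn}-\int\frac{E_nA_j}{\varphi_n^2}(\hat\varphi-\varphi_n)\,d\omega+\tilde O(n^{-1})=\mathbb P_n\psi_{jn}+\tilde O(n^{-1}).$$

The population value of $\partial\hat\varphi/\partial\beta^T$ is $-i\varphi_n\,\omega^TE_n(\dot m\mid\Delta=1)$. Differentiating (2) gives $\partial k_j/\partial\beta^T=-\nabla_yk_j^T\dot m$ at $(M,V)$. Hence

$$-\frac{\partial U_j(\beta_n)}{\partial\beta^T}=D_{jn}+\tilde O(n^{-1/2}),\qquad D_{jn}=E_n\{\nabla_yk_j(M,V)^T\dot m_c\}.$$

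The second derivatives of $U_j$ are $\tilde O(1)$ on the segment.

Stack $\lambda_{jn}\psi_{jn}$ and $\lambda_{jn}D_{jn}$ into $\psi_n$ and $D_n$. Put

$$\Omega_n=E_n\psi_n\psi_n^T+\mathrm{Id}/\log n,\qquad \mathcal I_n=D_n^T\Omega_n^{-1}D_n.$$

The preceding bounds give $|\psi_n|\le F(\log n)^c$ and $|\hat\psi-\psi_n|\le F\,\tilde O(n^{-1/3})$. Since $E_nF^4$ is bounded and $\|\hat\Omega^{-1}\|,\|\Omega_n^{-1}\|\le\log n$,

$$\|\hat D-D_n\|+\|\hat\Omega^{-1}-\Omega_n^{-1}\|+\|\hat{\mathcal I}-\mathcal I_n\|=\tilde O(n^{-1/3}).\tag{S.1}$$

**Step 3: the information.** Completing the square shows that, for any matrix $B$,

$$\mathcal I_n\succeq B^TD_n+D_n^TB-B^T\Omega_nB,\tag{S.2}$$

with equality at $B_n=\Omega_n^{-1}D_n$.

Fix a matrix $B$ whose nonzero rows correspond to finitely many indices admissible for $f$. Since $\varphi_n\to\varphi$ uniformly, these indices eventually have weight one. The corresponding entries of $D_n$ and $\Omega_n$ converge, by (C1) and the definition of a convergent sequence. By (4), the right side of (S.2) tends to

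$$\mathcal I-E(S_*-B^T\psi)^{\otimes2}.$$

The subtracted matrix can be made arbitrarily small, by the definition of $\mathcal K$. Thus

$$\mathcal I_n\succeq\mathcal I-o(1)\,\mathrm{Id}.\tag{S.3}$$

For the constant sequence $(\beta_0,f,G)$, every index with $\lambda_{jn}>0$ is admissible. Equality in (S.2) then gives

$$\mathcal I-\mathcal I_n=E(S_*-B_n^T\psi_n)^{\otimes2}+B_n^TB_n/\log n.$$

Together with (S.3), this shows that, for the constant sequence,

$$\mathcal I_n\to\mathcal I,\qquad B_n^T\psi_n\to S_*\ \text{ in }L_2.\tag{S.4}$$

**Step 4: the update.** By Taylor's theorem and Step 2,

$$\hat U=\mathbb P_n\psi_n-\hat D(\tilde\beta-\beta_n)+\tilde O(n^{-2/3}).$$

Substitute this in Algorithm 1. The term $\tilde\beta-\beta_n$ cancels exactly. By (S.1) and (S.3),

$$\sqrt n(\hat\beta-\beta_n)=\sqrt n\,\mathbb P_n(\mathcal I_n^{-1}B_n^T\psi_n)+o_P(1).$$

For the constant sequence, (S.4) gives the stated expansion, and (S.1) gives $\hat{\mathcal I}\to\mathcal I$.

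For a general convergent sequence, the summands have mean zero. Their variance is at most $\mathcal I_n^{-1}\preceq\mathcal I^{-1}+o(1)\,\mathrm{Id}$, and their fourth moments are bounded by a power of $\log n$. Lyapunov's theorem applies along any subsequence on which the variances converge. ∎

### S.4 Proof of Proposition 3

We use three classical results.

- **(R1)** *Weighted Wiener lemma* (Reiter and Stegeman 2000). Suppose $\|f\|_\alpha<\infty$ and $\mathcal Ff$ has no zero on a compact set. Then there is a function $\tau$ with $\|\tau\|_\alpha<\infty$ and $\mathcal F\tau=1/\mathcal Ff$ on that set.
- **(R2)** *Approximation theorem of Malgrange, Ehrenpreis and Palamodov* (Hörmander 1990, Section 7.6). Consider a homogeneous system of linear differential equations with constant coefficients. Its solutions of the form $P(i\omega)e^{i\omega^T\zeta}$, with $P$ a polynomial and $\zeta\in\mathbb C^d$, span a dense subspace of its solutions in $C^\infty(\mathbb R^d)$.
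- **(R3)** (Serre 1956). Suppose polynomials $Q_l$ generate a radical ideal. A holomorphic function that vanishes at their common zeros is locally of the form $\sum_lh_lQ_l$, with each $h_l$ holomorphic.

**Step 1: the added noise.** Choose a Schwartz probability density $\rho_1$ whose Fourier transform vanishes outside the unit ball. Put $\rho_R=R^d\rho_1(R\,\cdot)$, and fix $R$ so large that $\|f*\rho_R-f\|_\alpha<r/2$.

By (C5) and (R1), there is $\tau$ with $\mathcal F\tau=1/\varphi$ on $\{|\omega|\le R+1\}$. Let $H$ be the probability density proportional to

$$f(y)+|\tau(y)|+(1+|y|)^{-d-1}.$$

For $\eta\in(0,1)$, define

$$\rho=\rho_R*\sum_{j\ge0}(1-\eta)\eta^jH^{*j},\qquad f'=f*\rho.$$

Because $\alpha<1$, the $\alpha$th moment of $H$ is finite, and that of $H^{*j}$ grows at most linearly in $j$. We may therefore fix $\eta$ so small that $\|f'-f\|_\alpha<r$. By construction,

$$\mathcal F\rho=0\ \text{ outside }\{|\omega|\le R\},\qquad H*\rho\le\rho/\eta.\tag{S.5}$$

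Let $N\sim\rho$ be independent of $(\epsilon,X,V)$, and put $O'=(Y+N,V)$. Then $O'$ follows model (1) with parameters $(\beta_0,f',G)$. The location score of $f'$ is $E\{\sigma(\epsilon)\mid\epsilon+N\}$. Hence $f'$ has finite Fisher information, and the new score for $\beta$ is $S'_\beta=E(S_\beta\mid O')$. Write $\Lambda'$ for the new nuisance tangent space.

**Step 2: reduction to one value of $v$.** Fix $h\in\mathbb R^p$, and put $\xi=h^T(S_\beta-S_*)$. It suffices to show that

$$E(\xi\mid O')\in\Lambda'.\tag{S.6}$$

Indeed, (S.6) and Jensen's inequality give

$$h^T\mathcal I_{\rm eff}(f',G)h\le E\{h^TS'_\beta-E(\xi\mid O')\}^2=E\{E(h^TS_*\mid O')\}^2\le h^T\mathcal Ih.$$

Decompose $\xi$ as in Proposition 2. The first component contributes $E\{a'(\epsilon+N)\mid O'\}$, where $a'(\epsilon+N)=E\{a(\epsilon)\mid\epsilon+N\}$. This lies in $\Lambda'$.

It remains to show that $E(\xi_0\mid O')$ is orthogonal to every $b'\in\Lambda'^\perp$. Fix such a $b'$ and a value $v$ outside a null set. Abbreviate $b=b'(\cdot,v)$, $g=g_v$ and $q=\xi_0(\cdot,v)g$. We know that

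$$\int q^2/g<\infty,\qquad \int b^2\,(g*\rho)<\infty,$$

and that $\int b(y)f'(y-M)\,dy=0$ almost surely given $V=v$. We must prove

$$\int b\,(q*\rho)=0.\tag{S.7}$$

**Step 3: a bounded functional.** Write $\|\nu\|_{[\mu]}^2=\int|\nu|^2/\mu$. For any probability density $w$, the Cauchy–Schwarz inequality gives $|w*\nu|^2\le(w*\mu)\{w*(|\nu|^2/\mu)\}$. Hence

$$\|w*\nu\|_{[w*\mu]}\le\|\nu\|_{[\mu]}.\tag{S.8}$$

Let $\mathcal H=\{\nu:\|\nu\|_{[g*H]}<\infty\}$, a subspace of $L_1$. Since $f\le cH$, two applications of the inequality in (S.5) give $f'*g*H\le c\eta^{-2}\,g*\rho$. By (S.8), the linear functional

$$\mathsf L(\nu)=\int b\,(f'*\nu)$$

is therefore bounded on $\mathcal H$. By (S.5), $\mathsf L(\nu)$ depends only on the restriction of $\mathcal F\nu$ to $\{|\omega|\le R\}$.

The Schwartz space embeds continuously in $\mathcal H$, because $g*H\ge c_v(1+|y|)^{-d-1}$ for some $c_v>0$.

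The function $\nu_0=q*\tau$ also belongs to $\mathcal H$, by (S.8) and the bound $|\tau|\le cH$. On $\{|\omega|\le R+1\}$ its Fourier transform is $u_v$. Consequently $f'*\nu_0=q*\rho$, and (S.7) is the statement that $\mathsf L(\nu_0)=0$.

**Step 4: the functional annihilates smooth solutions of (5).** Take a smooth, compactly supported function $\vartheta$ equal to one on $\{|\omega|\le R+1\}$. Then

$$\mathsf T(u)=\mathsf L\{\mathcal F^{-1}(\vartheta u)\},\qquad u\in C^\infty(\mathbb R^d),$$

is a compactly supported distribution. Its transform $k(\zeta)=\mathsf T(\omega\mapsto e^{i\omega^T\zeta})$ is band-limited. For real $\zeta$,

$$k(\zeta)=\int b(y)f'(y-\zeta)\,dy.$$

Thus $k(M)=0$ almost surely given $V=v$. By (C6) and (R3), near every point of $\mathbb C^d$ we can write $k=\sum_lh_lQ_l$.

Let $u(\omega)=P(i\omega)e^{i\omega^T\zeta}$ solve (5). Since $u(\omega)=P(\partial_y)e^{i\omega^Ty}|_{y=\zeta}$, we have $\mathsf T(u)=\{P(\partial)k\}(\zeta)$. Equation (5) reads

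$$P(\partial_y)\{Q_l(y)e^{i\omega^Ty}\}\big|_{y=\zeta}=0\quad\text{for all }\omega.$$

Differentiating in $\omega$ at zero shows that $\{P(\partial)(h_lQ_l)\}(\zeta)=0$ whenever $h_l$ is a polynomial. Only finitely many derivatives of $h_l$ enter, so the same holds for holomorphic $h_l$. Hence $\mathsf T(u)=0$. By (R2), $\mathsf T$ vanishes on every smooth solution of (5).

**Step 5: conclusion.** For $s\le1$, the function $u_v*\chi_s$ is a smooth solution of (5). On $\{|\omega|\le R\}$ it equals $\mathcal F(\theta_s\nu_0)$. Therefore

$$\mathsf L(\theta_s\nu_0)=\mathsf T(u_v*\chi_s)=0.$$

As $s\to0$, dominated convergence gives $\theta_s\nu_0\to\nu_0$ in $\mathcal H$. So $\mathsf L(\nu_0)=0$, which proves (S.7) and (S.6). The density $f'$ does not depend on $h$, so the matrix inequality follows. ∎

### S.5 Proof of Theorem 2

**Upper bound.** The limit $\lim_r\limsup_nR_{n,r}(\hat\beta)$ is attained along a subsequence of some convergent sequence. By Theorem 1, it equals $E\ell\{N(0,\Sigma)\}$ for some $\Sigma\preceq\mathcal I^{-1}$. By Anderson's lemma, this is at most $E\ell\{N(0,\mathcal I^{-1})\}$.

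**Lower bound.** Fix $r$, and take $f'$ from Proposition 3 with radius $r/2$. Consider the submodels

$$t\mapsto\big(\beta_0+th,\ (1+ta_1)f',\ (1+ta_2)G\big),$$

where $a_1$ and $a_2$ are bounded and have mean zero. Each lies in $\mathcal U_r$ for small $t$.

The law of $(Y,X,V)$ is differentiable in quadratic mean along these submodels, by (C1) and the finite Fisher information of $f'$. This property passes to the law of $O$, with scores given by conditional expectation (Le Cam and Yang 1988).

The scores form a linear space, and the efficient information for $\beta$ is $\mathcal I_{\rm eff}(f',G)$. This matrix is nonsingular by Proposition 1 applied at $f'$.

The local asymptotic minimax theorem (van der Vaart 1998, Theorem 25.21) bounds the limiting maximal risk of any estimator over such submodels below by the normal risk with the inverse efficient information. Hence

$$\liminf_n\inf_TR_{n,r}(T)\ge E\ell\{N(0,\mathcal I_{\rm eff}(f',G)^{-1})\}\ge E\ell\{N(0,\mathcal I^{-1})\}.$$

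The last step uses Proposition 3 and Anderson's lemma. ∎

### S.6 Proof of Theorem 3

**Part 1.** Proposition 1 gives $\mathcal I\preceq\mathcal I_{\rm eff}$. Restricting the error family shrinks the nuisance tangent space, so $\mathcal I_{\rm eff}\preceq\mathcal I_{\rm par}$.

Let $\xi\perp\mathcal K$ have mean zero. For a complete case, (5) reads $-i\nabla u_v=Mu_v$, so $u_v$ is a multiple of $e^{i\omega^TM}$. Thus $\xi=a(\epsilon)+c(V)$ on $\{\Delta=1\}$, for some function $c$. Such a function is orthogonal to $S_{\rm cc}$. The coordinates of $S_{\rm cc}$ therefore lie in $\mathcal K$. Since $E(S_\beta S_{\rm cc}^T)=\mathcal I_{\rm cc}$, we obtain $\mathcal I\succeq\mathcal I_{\rm cc}$.

If $Q=0$ for censored cases, every $\psi_j$ vanishes on $\{\Delta=0\}$. On $\{\Delta=1\}$, the difference $S_\beta-S_{\rm cc}$ is a function of $\epsilon$ alone. Since $E(\psi_j\mid\epsilon)=0$, this difference is orthogonal to $\mathcal K$. Hence $S_*=S_{\rm cc}$.

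**Part 2.** It suffices to prove $\mathcal I_{\rm par}=\mathcal I_{\rm cc}$ when $f$ is known up to an intercept. The orthogonal complement of the tangent space for $G$ is $\mathcal N=\{b:E(b\mid X,V)=0\}$.

Fix $b\in\mathcal N$ and a censored $v$ outside a null set. Write $f_t=f(\cdot-t)$. For an integer $c$, let

$$A_c=\Big\{t:\ \int b(y,v)f_t(y)\,dy=0,\ \int b(y,v)^2f_t(y)\,dy\le c\Big\}.$$

Given $V=v$, the variable $M$ lies almost surely in $\bigcup_cA_c$. Each $A_c$ has at most countably many isolated points, and $M$ has no atoms. So $M$ is almost surely a non-isolated point $t$ of some $A_c$.

Choose $t_j\to t$ in $A_c\setminus\{t\}$. The functions $b\sqrt{f_{t_j}}$ are bounded in $L_2$ and converge pointwise to $b\sqrt{f_t}$, so they converge weakly. The difference quotients of $\sqrt{f_t}$ converge strongly in $L_2$. Therefore

$$0=\int b\,\big(\sqrt{f_{t_j}}+\sqrt{f_t}\big)\,\frac{\sqrt{f_{t_j}}-\sqrt{f_t}}{t_j-t}\ \longrightarrow\ \int b(y,v)\,\sigma(y-t)f_t(y)\,dy.$$

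It follows that $E\{b\,\sigma(\epsilon)\mid X,V\}=0$ on $\{\Delta=0\}$. The censored part of the score for $\beta$ and the intercept is thus orthogonal to $\mathcal N$. The complete case part, $\Delta(\dot m,1)^T\sigma(\epsilon)$, lies in $\mathcal N$. Projecting out its intercept coordinate leaves $S_{\rm cc}$.

**Part 3.** Let $\xi\perp\mathcal K$ have mean zero, and let $b\in\Lambda^\perp$. By Proposition 2, it suffices to show $E(b\,\xi_0\mid V=v)=0$ for almost every $v$. For a complete case, $\xi_0$ depends only on $v$, so this is immediate.

For a censored $v$, make an affine change of coordinates in which the error is standard normal and the trajectory is the first axis. Then (5) says that $u_v$ depends only on $\omega_1$. Hence both $\xi_0g_v$ and $g_v$ factor as a function of $y_1$ times the standard normal density of the other coordinates. So $\xi_0$ depends only on $y_1$.

The function $E(b\mid Y_1,V=v)$ has mean zero under $N(t,1)$ for uncountably many $t$. Analyticity and uniqueness of the Laplace transform force it to vanish. Thus $E(b\,\xi_0\mid V=v)=0$. This proves $\Lambda^\perp\subset\mathcal K$, and Proposition 1 gives the reverse inclusion. ∎

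### S.7 Verification of Conditions (C4) and (C6)

**Condition (C4).** Suppose $m$ is affine in $\beta$. Let $\tilde\beta$ minimize the convex criterion

$$\binom n2^{-1}\sum_{i<j}\Delta_i\Delta_j\{1+|e_i(\beta)-e_j(\beta)|^2\}^{1/2}.$$

Its gradient at $\beta_n$ is a U-statistic whose kernel is bounded by a multiple of $F_i+F_j$. It has mean zero because $\epsilon_i-\epsilon_j$ is symmetric. The gradient is therefore $O_P(n^{-1/2})$.

The Hessian kernel is continuous in $\beta$ and bounded by a multiple of $(F_i+F_j)^2$. The Hessian thus converges uniformly near $\beta_0$. Its limit is positive definite by (C3) and the strict convexity of $(1+|e|^2)^{1/2}$. Convexity then gives $\tilde\beta-\beta_n=O_P(n^{-1/2})$.

**Condition (C6).** For a complete case, the ideal is that of the single point $M$, and (C6) is immediate.

For a censored case in Examples 1–3, the quotient of $\mathbb C[y]$ by the ideal is a polynomial ring in one variable. The ideal is therefore prime, and hence radical. Its zero set is the image of $\mathbb C$ under a polynomial parametrization. An entire function that vanishes at $M$ almost surely vanishes at uncountably many parameter values, and so on the whole zero set.

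In Example 4, the ideal is zero, so we must show that a band-limited $k$ vanishing at $M$ almost surely is identically zero. The identity theorem gives $k(t,e^{\beta_0t})=0$ for every complex $t$.

Fix $y_2>0$. Then $k(\cdot,y_2)$ vanishes at every solution of $e^{\beta_0t}=y_2$. These solutions form an arithmetic progression on a vertical line.

By the Paley–Wiener bound, $e^{iRt}(t+i)^{-c}k(t,y_2)$ is bounded in the upper half-plane for suitable $R$ and integer $c$. Its zeros violate the Blaschke condition, so it vanishes identically. This holds for every $y_2>0$, and hence $k=0$. ∎
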